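\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks
\begin{document}

\title{A Short Proof of Finite Time Stability for a Delayed System Under Constant and Adaptive Sign Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
X. Liu showed that a linear term and a sign term, neither containing a delay, give finite time stability (FnTSta) of the system $\dot p_i=c_1p_i+c_2p_i(t-\pi_i(t))-c_3\,\mathrm{sign}(p_i)-c_4p_i$ for suitable gains. His proof has two phases, each with its own Lyapunov function and maximum-value function. We replace it by one short induction of Razumikhin type, which repeatedly lowers a bound on the state by a fixed amount. The proof needs only $c_4\ge c_1+|c_2|$, $c_3>0$, and a continuous bound $\pi(t)$ on the delays with $t-\pi(t)\to+\infty$. These hypotheses are weaker than Liu's, and his settling time for constant gains is recovered. The same lemma proves FnTSta under his adaptive rules. It also gives finite time outer synchronization of delayed networks with globally Lipschitz nonlinearities and irreducible diffusive coupling, when the gains are large enough or adaptive. An example shows that the condition on $c_4$ is sharp for $c_2\ge0$.
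\end{abstract}

\section{Introduction}
An asymptotically stable system need never arrive at its equilibrium. Finite time stability (FnTSta) asks for exact arrival, and without delay it is usually proved by integrating a differential inequality for one Lyapunov function \cite{BB}. With delay there is an extra obstacle, since the past can push a state that has reached zero away again. Indeed, \cite{Efimov} showed that some proposed FnTSta conditions for delayed systems were incorrect; \cite{Nek} later gave conditions in terms of implicit Lyapunov--Razumikhin functions.

A sign term in the controller can overcome this obstacle. Wang and Chen \cite{WC18,WC19} obtained finite time anti-synchronization of delayed neural networks by following the error first down to $1$ and then down to $0$; \cite{LL} named this the two-phases-method (2PM); Liu \cite{Liu} used it to prove FnTSta with a two-term controller and unbounded asynchronous delays; \cite{LM} carried it over to intermittent and quantized control with bounded delays.

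Our subject is the main result of \cite{Liu}, its Theorem 1, together with the adaptive version, its Theorem 2. The proof of the former uses a weight $\mu(t)$ matched to the delay as in \cite{CW}, Young's inequality with a free parameter, two Lyapunov functions and two maximum-value functions. The argument is then repeated for each norm and each adaptive rule. This suggests {\bf Problem 1: ``Can FnTSta be proved in a single phase, with no weight?''} and {\bf Problem 2: ``Does the same tool handle the adaptive rules?''}

We answer both for the model of \cite{Liu}, assuming that the delays have a continuous bound $\pi(t)$ with $t-\pi(t)\to+\infty$. The contributions are the following.

{\bf (1): One induction replaces the two phases.} The first phase of 2PM discards the sign term. If that term is kept, every eventual bound on $\|p\|_\infty$ can be lowered by the same amount $\delta$, and finitely many repetitions reach zero.

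{\bf (2): The hypotheses become weaker.} The gain conditions are $c_4\ge c_1+|c_2|$ and $c_3>0$. They involve neither the dimension nor the delay, and they are implied by each of the three criteria in \cite[Theorems 1, 3, 5]{Liu}.

{\bf (3): Adaptive finite time stability (AFnTSta) follows from the same lemma.} One proof covers the three sets of rules in \cite[Theorems 2, 4, 6]{Liu}, and includes Lyapunov stability of the state.

The induction itself is an old device. Lowering a bound level by level is the classical proof of Razumikhin's asymptotic stability theorem \cite[Sec. 5.4]{HVL}; see also \cite{Myshkis}. A fixed decrement per control period also appears in the second phase of \cite{LM}. What we observe is that the sign term makes one step size work at all levels, from the initial bound down to zero. Halanay-type inequalities for finite time stabilization are the subject of \cite{Hal}, which we know only by title, so we claim no priority for Lemma \ref{lem} as a statement about differential inequalities. No result of these works is used in our proofs.

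Section \ref{sta} contains the lemma and the two stability theorems. Section \ref{syn} applies them to finite time outer synchronization (FnTOSyn), Section \ref{ex} gives an example, and Section \ref{con} concludes.

\section{Finite time stability with delay}\label{sta}
\subsection{The model}
Written in components, the system of \cite{Liu} is
\begin{align}\label{sys}
\dot p_i(t)={}&c_1p_i(t)+c_2p_i(t-\pi_i(t))\nonumber\\
&-c_3\,\mathrm{sign}(p_i(t))-c_4p_i(t),\quad i=1,\dots,m.
\end{align}

\begin{asu}\label{as}
There is a continuous function $\pi$ on $[0,\infty)$ with $0\le\pi_i(t)\le\pi(t)$ for all $i$, and $t-\pi(t)\to+\infty$.
\end{asu}

Put $\tau=\max_{t\ge0}(\pi(t)-t)$. A solution is a continuous function on $[-\tau,\infty)$ that is locally absolutely continuous on $[0,\infty)$ and satisfies (\ref{sys}) there almost everywhere (a.e.). We allow $\mathrm{sign}(0)$ to take any value in $[-1,1]$, so Filippov solutions are included. The results hold for every solution, and relations involving derivatives are understood a.e. We write $x_+=\max\{x,0\}$ and
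\begin{align*}
\overline w(t)=\max_{t-\pi(t)\le s\le t}w(s),\qquad M=\max_{-\tau\le s\le0}\|p(s)\|_\infty .
\end{align*}

\begin{mydef}
The system has FnTSta if every solution is identically zero after a finite time, and for each $\varepsilon>0$ all solutions with sufficiently small $M$ satisfy $\|p(t)\|_\infty\le\varepsilon$ for $t\ge0$.
\end{mydef}

The choice of norm in this definition is immaterial.

\subsection{FnTSta by a single induction}
Let $\delta>0$. If $w$ is absolutely continuous on $[s,t]$ and $\dot w\le-\delta$ wherever $w>L$, then
\begin{align}\label{fall}
w(t)\le\max\{L,\;w(s)-\delta(t-s)\}.
\end{align}
To see this, integrate from the last time at which $w\le L$, or from $s$ if there is no such time.

For $s\ge0$, let $\rho(s)\ge s$ be the first time from which $t-\pi(t)\ge s$ always holds. It is finite by Assumption \ref{as}.

\begin{lem}\label{lem}
Let Assumption \ref{as} hold, and let $T\ge0$, $\delta>0$. Suppose $w:[-\tau,\infty)\to\mathbb R$ is continuous, is locally absolutely continuous on $[T,\infty)$, and there satisfies
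\begin{align}\label{raz}
\dot w\le-\delta\quad\text{wherever}\quad w>(\overline w-\delta)_+ .
\end{align}
Let $R_0\ge0$ be an upper bound for $w$ on $[-\tau,T]$, and set $t_0=T$, $t_{k+1}=\rho(t_k)+1$. Then, for every $k\ge0$,
\begin{align*}
w(t)\le(R_0-k\delta)_+\quad\text{for } t\ge t_k .
\end{align*}
In particular, $w\le0$ after a finite time.
\end{lem}
\begin{proof}
On any subinterval of $[T,\infty)$ where $\overline w\le R$, (\ref{raz}) allows us to use (\ref{fall}) with $L=(R-\delta)_+$.

Take $R=R_0+\delta$. Up to and including the first time at which $w$ reaches $R$, (\ref{fall}) with $s=T$ gives $w\le R_0$. So there is no such time, and $w\le R_0$ always. This is the case $k=0$.

If $w\le R$ on $[t_k,\infty)$, then $\overline w\le R$ on $[\rho(t_k),\infty)$. Hence (\ref{fall}) with $s=\rho(t_k)$ gives $w\le(R-\delta)_+$ on $[t_{k+1},\infty)$. This is the induction step.
\end{proof}

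\begin{thm}\label{main}
Under Assumption \ref{as}, system (\ref{sys}) has FnTSta if
\begin{align}\label{cond}
c_4\ge c_1+|c_2|,\qquad c_3>0 .
\end{align}
More precisely, $\|p(t)\|_\infty\le M$ for $t\ge0$, and $p(t)=0$ for $t\ge t_k$, where $k=\lceil(1+|c_2|)M/c_3\rceil$ and $t_k$ is as in Lemma \ref{lem} with $T=0$.
\end{thm}
\begin{proof}
The function $v=\|p\|_\infty$ is locally absolutely continuous on $[0,\infty)$. For a.e. $t$ with $v(t)>0$, choose $i$ with $|p_i(t)|=v(t)$. Since $v-|p_i|$ has a minimum at $t$, we have $\dot v=\mathrm{sign}(p_i)\dot p_i$ there. Thus
\begin{align}\label{key}
\dot v\le(c_1-c_4)v+|c_2|\overline v-c_3\quad\text{wherever } v>0 .
\end{align}
Let $\delta=c_3/(1+|c_2|)$. Wherever $v>(\overline v-\delta)_+$, (\ref{cond}) and (\ref{key}) give
\begin{align*}
\dot v\le|c_2|(\overline v-v)-c_3\le|c_2|\delta-c_3=-\delta .
\end{align*}
Apply Lemma \ref{lem} with $w=v$, $T=0$ and $R_0=M$.
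\end{proof}

Liu's theorem is a special case. It assumes in addition a nondecreasing differentiable weight $\mu(t)\to+\infty$ with
\begin{align}\label{mu}
\limsup_{t\to\infty}\frac{\dot\mu(t)}{\mu(t)}=\beta,\quad
\limsup_{t\to\infty}\frac{\mu(t)}{\mu(t-\pi(t))}=1+\eta .
\end{align}
Write $P(t)=\max_{t-\pi(t)\le s\le t}\|p(s)\|_2$.

\begin{col}\label{liu}
(\cite[Theorem 1]{Liu}) Suppose that Assumption \ref{as} and (\ref{mu}) hold, that $c_3>|c_2|$, and that for some $\varepsilon_1>0$
\begin{align}\label{old}
\beta+2(c_1-c_4)+|c_2|\varepsilon_1+|c_2|m\varepsilon_1^{-1}(1+\eta)<0 .
\end{align}
Then (\ref{sys}) has FnTSta. There is a time $T_1\ge0$ with $P\le1$ on $[T_1,\infty)$, and for any such time, $p(t)=0$ for $t\ge T_1+1/(c_3-|c_2|)$.
\end{col}
\begin{proof}
As $\beta,\eta\ge0$ and $\varepsilon_1+\varepsilon_1^{-1}\ge2$, the hypotheses imply (\ref{cond}). Theorem \ref{main} gives FnTSta, and hence the existence of $T_1$. After $T_1$, (\ref{key}) gives $\dot v\le|c_2|-c_3$ wherever $v>0$. Now use (\ref{fall}) with $L=0$.
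\end{proof}

This includes the settling time $T_1+1/\varepsilon_2$ of \cite{Liu}, in which $0<\varepsilon_2<c_3-|c_2|$.

\begin{rem}
The $1$-norm criterion \cite[Theorem 3]{Liu} asks for $c_3>|c_2|$ and $\beta+c_1-c_4+|c_2|m(1+\eta)<0$. The $\infty$-norm criterion \cite[Theorem 5]{Liu} is the same with $1$ in place of $m$. Both imply (\ref{cond}), so they need no separate proofs. The computation behind (\ref{key}) already occurs in \cite[Appendix C]{Liu}.
\end{rem}

\begin{rem}
In \cite{Liu}, $T_1$ is located by a bound on $\mu\|p\|_2^2$, and for large $M$ the resulting settling time can be smaller than $t_k$. We did not need such a bound, but Lemma \ref{lem} supplies it too. Choose $T$ after which (\ref{old}) holds with the ratios in (\ref{mu}) in place of their upper limits, and such that $\mu(T')>0$ for $T'=\min_{t\ge T}(t-\pi(t))$. With $h(t)=|c_2|\sqrt{m\mu(t)/\mu(t-\pi(t))}$, the arithmetic-geometric mean inequality gives $\dot\mu/(2\mu)+h\le c_4-c_1$ for $t\ge T$. Where $u=\|p\|_2$ is positive, (\ref{sys}) gives $\dot u\le(c_1-c_4)u+\sqrt m\,|c_2|\overline u-c_3$. So $w=\sqrt\mu\,u$, held constant before $T'$, satisfies
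\begin{align*}
\dot w\le(c_4-c_1)(\overline w-w)-c_3\sqrt{\mu(T)}
\end{align*}
for $t\ge T$ wherever $w>0$. This implies (\ref{raz}) for small $\delta$, and the case $k=0$ yields $\mu(t)\|p(t)\|_2^2\le\max_{[T',T]}\mu\|p\|_2^2$ for $t\ge T$.
\end{rem}

For the two usual kinds of delay, $t_k$ has a closed form.

\begin{col}\label{delays}
(Bounded and proportional delays) Let (\ref{cond}) hold, and let $k$ be as in Theorem \ref{main}. If $0\le\pi_i(t)\le\pi_0$, then $p(t)=0$ for $t\ge k(\pi_0+1)$. If $0\le\pi_i(t)\le qt$ with $0<q<1$, then $p(t)=0$ for $t\ge\frac{1-q}{q}\big((1-q)^{-k}-1\big)$.
\end{col}
\begin{proof}
Here $\rho(s)=s+\pi_0$ and $\rho(s)=s/(1-q)$, respectively.
\end{proof}

\subsection{AFnTSta by the same lemma}
Now let the gains in (\ref{sys}) be locally absolutely continuous functions with $c_3(0)=c_4(0)=0$ that follow the rules of \cite{Liu}:
\begin{align}
\dot c_3&=\begin{cases}d_1,&0<P(t)\le1,\\0,&\text{otherwise},\end{cases}\label{r3}\\
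\dot c_4&=\begin{cases}d_2\mu(t)\|p(t)\|_2^2,&P(t)>1,\\d_3\|p(t)\|_2,&P(t)\le1 .\end{cases}\label{r4}
\end{align}
The next result is \cite[Theorem 2]{Liu}, without the need for (\ref{mu}).

\begin{thm}\label{adapt}
Let Assumption \ref{as} hold, let $d_1,d_2,d_3>0$, and let the weight $\mu\ge0$ tend to $+\infty$. Then, for all $c_1$ and $c_2$, system (\ref{sys}) with (\ref{r3}) and (\ref{r4}) has FnTSta, and both gains are eventually constant.
\end{thm}
\begin{proof}
The gains are nonnegative and nondecreasing; extend them as constants to $t<0$. With $v=\|p\|_\infty$ and $K=|c_1|+|c_2|$, inequality (\ref{key}) still holds and gives
\begin{align}\label{key2}
\dot v\le K\overline v-c_4v-c_3\quad\text{wherever } v>0 .
\end{align}

{\bf Convergence:} Fix $r>0$. By (\ref{r4}), there is $d>0$ such that at all large times
\begin{align}\label{grow}
\dot c_4\ge d\,v\quad\text{wherever } v>r ;
\end{align}
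once $\mu\ge1$, one may take $d=\min\{d_2r,d_3\}$. The function $H=(2K+1-c_4)_+^2/(2d)$ is nonincreasing, with a limit $H_\infty$. Choose $T$ after which both (\ref{grow}) and $H-H_\infty\le r$ hold, and put
\begin{align*}
w=v+H-H_\infty-2r .
\end{align*}
Suppose $w>(\overline w-r)_+$ at a time $t\ge T$. Then $v>r$. Since $H$ is nonincreasing, also $\overline v-v\le\overline w-w<r$, so $\overline v<2v$. By (\ref{key2}) and (\ref{grow}),
\begin{align*}
\dot w\le(2K-c_4)v-(2K+1-c_4)_+v\le-v<-r .
\end{align*}
Lemma \ref{lem} with $\delta=r$ shows that eventually $w\le0$, and so $v\le2r$. As $r$ was arbitrary, $v$, $\overline v$ and $P$ tend to $0$.

In particular, $P\le1$ from some time on. Either $p$ vanishes identically from that time, or it is nonzero on a later interval, where $\dot c_3=d_1$. In the latter case $c_3$ eventually exceeds some $c>0$. Then (\ref{key2}) gives $\dot v\le-c/2$ at large times wherever $v>0$, and $v$ is eventually zero by (\ref{fall}). In both cases $P$ is eventually zero, and the gains stop changing.

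{\bf Lyapunov stability:} Let $0<r\le1/\sqrt m$ with $K^2r<d_1$, and let $M\le r/2$. Suppose $v$ reaches $r$, for the first time at $t$. On $[0,t]$ we have $P\le1$, so (\ref{r3}) and (\ref{key2}) give
\begin{align*}
\dot v\le(Kr-c_3)_+\,\dot c_3/d_1
\end{align*}
wherever $v>0$. The same holds where $v=0$, since $\dot v=0$ a.e. on that set. Integration gives $r\le r/2+K^2r^2/(2d_1)<r$, a contradiction. Hence $v<r$ always.
\end{proof}

\begin{rem}
The term $H$ is a truncated form of the usual quadratic gain error, which is also used in \cite{Liu}. Theorems 4 and 6 of \cite{Liu} replace both $\|p\|_2^2$ and $\|p\|_2$ in (\ref{r4}) by the $1$-norm or the $\infty$-norm, and switch (\ref{r4}) according to that norm. Then (\ref{grow}) holds with $d=\min\{d_2,d_3\}$, and the proof is unchanged. Like the adaptive statements in \cite{Liu}, Theorem \ref{adapt} contains no formula for the settling time; we do not rederive the estimate that appears inside the proof there.
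\end{rem}

\section{Finite time outer synchronization of delayed networks}\label{syn}
\subsection{Network model}
For the drive and response networks of \cite{Liu}, with states $x_i,y_i\in\mathbb R^n$, $i=1,\dots,N$, the errors $e_i=y_i-x_i$ satisfy
\begin{align}\label{net}
\dot e_i={}&f(y_i)-f(x_i)+\theta_1\sum_{j}\tilde a_{ij}e_j-\theta_3\,\mathrm{sgn}(e_i)-\theta_4e_i\nonumber\\
&+\theta_2\sum_jb_{ij}\big[g(y_j)-g(x_j)\big](t-\pi_{ij}(t)).
\end{align}
Here $\mathrm{sgn}$ acts componentwise, $\theta_1,\dots,\theta_4\ge0$, and $\tilde A=(\tilde a_{ij})=A-\mathrm{diag}(\sigma,0,\dots,0)$ with $\sigma\ge0$. Pinning control is the case $\theta_4=0$, and linear control of every node is the case $\sigma=0$. FnTOSyn means that $E=(e_1^T,\dots,e_N^T)^T$ vanishes after a finite time.

\begin{asu}\label{asnet}
The maps $f,g$ are globally Lipschitz in the $2$-norm, with constants $L_f,L_g$. The matrix $A$ is irreducible, with nonnegative off-diagonal entries and zero row sums. The delays $\pi_{ij}$ satisfy Assumption \ref{as}.
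\end{asu}

By the Perron--Frobenius theorem, $\xi^TA=0$ for a positive vector $\xi$ with $\sum_i\xi_i=1$. For $\Xi=\mathrm{diag}(\xi)$ and $z\in\mathbb R^N$,
\begin{align*}
-z^T\Xi\tilde Az=\frac12\sum_{i\ne j}\xi_ia_{ij}(z_i-z_j)^2+\sigma\xi_1z_1^2 .
\end{align*}
So the minimum $\lambda$ of this form on the unit sphere is nonnegative, and by irreducibility it is positive if $\sigma>0$. Set $\kappa=\min_i\sqrt{\xi_i}$ and $\gamma=\theta_2NL_g\max_{i,j}|b_{ij}|/\kappa$.

\subsection{FnTOSyn with constant or adaptive gains}
\begin{thm}\label{network}
Under Assumption \ref{asnet}, (\ref{net}) achieves FnTOSyn in each of the following cases.

(a) The gains are constant, $\lambda\theta_1+\theta_4\ge L_f+\gamma$, and $\theta_3>0$.

(b) The gain $\theta_3$ follows (\ref{r3}), and either $\theta_4$, or $\theta_1$ with $\sigma>0$, follows (\ref{r4}). These two gains start from zero, and the others are constant. In the rules, $E$ replaces $p$, and $d_1,d_2,d_3,\mu$ are as in Theorem \ref{adapt}.
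\end{thm}
\begin{proof}
Let $v=(\sum_i\xi_i\|e_i\|_2^2)^{1/2}$. Then $\kappa\|E\|_2\le v\le\|E\|_2$, $\sum_i\xi_i\|e_i\|_2\le v$, and $\sum_i\xi_i\|e_i\|_1\ge\kappa v$. Substituting (\ref{net}) into $v\dot v=\sum_i\xi_ie_i^T\dot e_i$ therefore gives
\begin{align*}
\dot v\le(L_f-\lambda\theta_1-\theta_4)v+\gamma\overline v-\kappa\theta_3\quad\text{wherever } v>0 .
\end{align*}
This is (\ref{key}) with $c_1=L_f$, $c_2=\gamma$, $c_3=\kappa\theta_3$ and $c_4=\lambda\theta_1+\theta_4$. In case (a), finish as in Theorem \ref{main}. In case (b), $c_3$ and $c_4$ are nonnegative and nondecreasing, (\ref{grow}) holds, $P\le\overline v/\kappa$, and $\dot c_3=\kappa d_1$ when $0<P\le1$. The convergence part of the proof of Theorem \ref{adapt} uses nothing more.
\end{proof}

\section{An example}\label{ex}
The first example of \cite{Liu} is the scalar equation
\begin{align*}
\dot p(t)=p(t)+2p(t/2)-c_3\,\mathrm{sign}(p(t))-c_4p(t),
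\end{align*}
for which that paper derives the sufficient conditions $c_4>3.071$ and $c_3>2$. Theorem \ref{main} gives FnTSta for all $c_4\ge3$ and $c_3>0$. By Corollary \ref{delays}, the settling time is at most $2^k-1$ with $k=\lceil3|p(0)|/c_3\rceil$.

The threshold $3$ cannot be lowered. More generally, if $c_2\ge0$, $c_3>0$ and $c_4<c_1+c_2$, then
\begin{align*}
p_i(t)\equiv\frac{c_3}{c_1+c_2-c_4}
\end{align*}
is a nonzero solution of (\ref{sys}) for any delays. Hence, under Assumption \ref{as} with $c_2\ge0$ and $c_3>0$, FnTSta holds if and only if $c_4\ge c_1+c_2$.

\section{Conclusion}\label{con}
When $c_4\ge c_1+|c_2|$ and $t-\pi(t)\to+\infty$, any positive sign gain lowers every eventual bound on the state of (\ref{sys}) by a fixed amount, until the bound is zero. This proves the FnTSta theorem of \cite{Liu} without a weight or a division into phases. The same lemma, applied after adding a truncated gain error, treats the adaptive rules, and both arguments carry over to the network (\ref{net}).

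\begin{thebibliography}{99}
\bibitem{BB}
S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, no. 3, pp. 751--766, 2000.

\bibitem{Efimov}
D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti, and J.-P. Richard, ``Comments on finite-time stability of time-delay systems,'' \emph{Automatica}, vol. 50, no. 7, pp. 1944--1947, 2014.

\bibitem{Nek}
A. N. Nekhoroshikh, D. Efimov, A. Polyakov, W. Perruquetti, and I. B. Furtat, ``On finite-time stabilization of a class of nonlinear time-delay systems: Implicit Lyapunov-Razumikhin approach,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, pp. 1975--1980.

\bibitem{WC18}
L. L. Wang and T. P. Chen, ``Finite-time anti-synchronization of neural networks with time-varying delays,'' \emph{Neurocomputing}, vol. 275, pp. 1595--1600, 2018.

\bibitem{WC19}
L. L. Wang and T. P. Chen, ``Finite-time and fixed-time anti-synchronization of neural networks with time-varying delays,'' \emph{Neurocomputing}, vol. 329, pp. 165--171, 2019.

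\bibitem{LL}
X. W. Liu and Z. H. Li, ``Finite time anti-synchronization of complex-valued neural networks with bounded asynchronous time-varying delays,'' \emph{Neurocomputing}, 2020, doi:10.1016/j.neucom.2020.01.035.

\bibitem{Liu}
X. W. Liu, ``Adaptive finite time stability of delayed systems with applications to network synchronization,'' arXiv:2002.00145, 2020.

\bibitem{LM}
X. W. Liu and H. L. Ma, ``Adaptive finite time stability of delayed systems via aperiodically intermittent control and quantized control,'' arXiv:2002.08851, 2020.

\bibitem{CW}
T. P. Chen and L. L. Wang, ``Global $\mu$-stability of delayed neural networks with unbounded time-varying delays,'' \emph{IEEE Trans. Neural Netw.}, vol. 18, no. 6, pp. 1836--1840, 2007.

\bibitem{HVL}
J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. New York: Springer, 1993.

\bibitem{Myshkis}
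A. D. Myshkis, ``Razumikhin's method in the qualitative theory of processes with delay,'' \emph{J. Appl. Math. Stochastic Anal.}, vol. 8, no. 3, pp. 233--247, 1995.

\bibitem{Hal}
``Generalized Halanay-type inequalities for finite-time stabilization of delayed systems,'' as cited in ``A retarded Gronwall-Bellman-type inequality with unbounded time-varying delay and its applications in stability analysis,'' arXiv:2612.31977, 2026.
\end{thebibliography}
\end{document}
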